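# On filter smoothness and the pointwise accuracy of regularized Radon–Nikodym differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the pointwise error bound of Nguyen, Zellinger and Pereverzyev for regularized Radon–Nikodym differentiation can be improved. We assume power-type source conditions, with exponent $\eta>0$ for the derivative and $0<\varsigma<1/2$ for the kernel sections. The regularization parameter is chosen a priori, and the mean error at a fixed point is measured in the worst case over kernels and measures. It turns out that the qualification of a scheme does not determine its accuracy. Consider two samples of size $n$ and a scheme of qualification at least $\eta+\varsigma$, obtained by rescaling a right-continuous filter that is regular at zero and infinity. The known order is exact if the filter has a jump, and can be improved if it is continuous. If $h_*=(1-2\varsigma)/(2\eta+2\varsigma)<1$, the scheme attains the minimax order $n^{-(\eta+\varsigma)/(2\eta+1)}$ if and only if its filter is Hölder continuous with exponent $h_*$. If $h_*>1$, every spectral scheme of positive qualification misses this order by a power of $n$, and we find the smallest possible loss.

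## 1 Introduction

This paper concerns the recovery of a point value of the Radon–Nikodym derivative $\beta=dq/dp$ from $n$ observations of $p$ and $m$ observations of $q$, by regularization in a reproducing kernel Hilbert space (RKHS).

The best-known method of this kind is KuLSIF (Kanamori et al., 2012), which is Lavrentiev regularization of an empirical operator equation. Gizewski et al. (2022) and Nguyen et al. (2023) studied general regularization schemes for that equation. Under source conditions with exponents $\eta$ for $\beta$ and $\varsigma$ for the kernel sections, Section 5 of Nguyen et al. (2023) gives the pointwise accuracy
$$O\Big((m^{-1/2}+n^{-1/2})^{\frac{\eta+\varsigma}{\eta+1-\varsigma}}\Big)\tag{1}$$
for every scheme of sufficiently high qualification. Later work includes global error bounds for iterated regularization (Gruber et al., 2024) and for unbounded derivatives (Liu et al., 2026). Holzmann and Meister (2026) obtained pointwise minimax rates for a local polynomial estimator on Hölder classes.

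As is usual in regularization theory (Bauer et al., 2007), the rates in the above kernel results distinguish between schemes only by their qualification. From this point of view spectral cut-off, whose qualification is infinite, is as good as any scheme. In linear regression there are even results showing that it dominates all monotone filters (Kim et al., 2026).

We show that point values of $\beta$ behave differently. The sample from $p$ produces both the operator to be inverted and part of the noise, so the errors in the eigenvalues are correlated with the noise that they weight. The resulting bias is governed by the smoothness of the filter.

For power-type source conditions, a priori parameter choice and the worst-case mean error at a fixed point, we find the exact order of accuracy of spectral cut-off, Riesz means and smooth filters of sufficient qualification (Theorem 14). For spectral cut-off with $m\ge n$, it is the order (1). We also prove a converse: for the filters of Definition 3, the intermediate orders of accuracy are equivalent to Hölder conditions on the filter (Theorem 15). The gain from smoothness stops at exponent one, and for $\eta+2\varsigma<1/2$ this makes the whole general scheme suboptimal (Corollary 16). Theorem 17 exhibits the bias with one fixed kernel, one point and $q=p$.

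The closest earlier observation known to us is the bias of order $d/n$ of least squares in misspecified $d$-dimensional linear models (Mammen, 1993; Chang et al., 2023). It corresponds to our smooth case. We are not aware of earlier direct or converse theorems relating the accuracy of Radon–Nikodym differentiation to the smoothness of the filter.

## 2 Assumptions and auxiliaries

Let $\mathbf X$ be a Borel subset of a Euclidean space, and let $\mathcal H_K$ be the RKHS of a continuous kernel $K$ on $\mathbf X$. Write $K_x=K(\cdot,x)$. Given independent i.i.d. samples $x_1,\dots,x_n$ from $p$ and $x_1',\dots,x_m'$ from $q$, put
$$T=\int K_x\otimes K_x\,dp(x),\qquad \hat T=\frac1n\sum_{i=1}^nK_{x_i}\otimes K_{x_i},\qquad \hat\mu=\frac1m\sum_{j=1}^mK_{x_j'}.$$
In Nguyen et al. (2023) these are $J_p^*J_p$, $S_{X_p}^*S_{X_p}$ and $S_{X_q}^*S_{X_q}\mathbf 1$. If $\beta\in\mathcal H_K$, then $\mathbb E\hat\mu=T\beta$.

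We fix $\eta>0$, $0<\varsigma<1/2$ and $R\ge6$, and write $a=1-2\varsigma$ and $N=\min\{m,n\}$.

**Assumption 1.** The measure $p$ has full support, $\mathbf 1\in\mathcal H_K$, and for all $x\in\mathbf X$,
$$K(x,x)\le R^2,\quad 0\le\beta(x)\le R,\quad \beta=T^\eta\nu,\quad K_x=T^\varsigma v_x,\quad \|\nu\|\le R,\quad\|v_x\|\le R.$$

These are the conditions behind (1). Full support is added so that the measures determine every value $\beta(x)$. Let $\mathcal P$ be the class of all such triples $(K,p,q)$. The error of an estimator $\hat\beta$, which may use $K$ and both samples, is
$$\mathcal E_{m,n}(\hat\beta)=\sup_{\mathcal P}\ \sup_{x\in\mathbf X}\ \mathbb E|\hat\beta(x)-\beta(x)|.$$

The letters $c,C$ denote positive constants depending on $\eta,\varsigma,R$, the scheme, and any other objects declared fixed. Throughout, $n$ is sufficiently large in terms of the same data, and $m\ge1$ is arbitrary unless stated otherwise.

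Put $\varepsilon(\lambda)=(n\lambda^a)^{-1/2}$. For $0\le h\le1$, define
$$\lambda_h=n^{-1/\left(a+\frac{2\eta+1}{1+h}\right)},\qquad \varepsilon_h=\varepsilon(\lambda_h),\qquad \rho_h(n)=\lambda_h^{\eta+\varsigma}=\lambda_h^{-a/2}\varepsilon_h^{1+h}.\tag{2}$$
Also let
$$\rho_*(n)=n^{-\frac{\eta+\varsigma}{2\eta+1}},\qquad h_*=\frac{1-2\varsigma}{2(\eta+\varsigma)}.$$
The order (1) is $\rho_0(N)$. We have $\rho_h\ge\rho_*$ exactly when $h\le h_*$, with equality at $h=h_*$. Moreover, $n^{-1/2}=o(\rho_*(n))$.

We use three standard facts about positive operators and $0\le\theta\le1$ (see Bhatia, 1997): the Cordes inequality $\|A^\theta B^\theta\|\le\|AB\|^\theta$, the operator monotonicity of $t^\theta$, and $\|A^\theta-B^\theta\|\le\|A-B\|^\theta$. For self-adjoint $A,B$ with orthonormal eigenbases we also use
$$\|Yf(B)-f(A)Y\|_{HS}\le \operatorname{Lip}(f)\,\|YB-AY\|_{HS},\tag{3}$$
which follows by comparing matrix entries in these bases (see Birman and Solomyak, 2003).

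Let $T_\lambda=T+\lambda I$, $\hat T_\lambda=\hat T+\lambda I$ and $\phi_x=T_\lambda^{-1/2}K_x$. By Assumption 1, the regularized Christoffel function satisfies
$$C_\lambda(x)=\|\phi_x\|^2\le R^2\lambda^{-a}.$$
The normalized sampling errors are
$$W=T_\lambda^{-1/2}(\hat T-T)T_\lambda^{-1/2},\qquad \zeta=T_\lambda^{-1/2}(T-\hat T)\beta,\qquad \zeta'=T_\lambda^{-1/2}(\hat\mu-T\beta).$$

**Lemma 2.** Let $n^{-1/(2\eta+1)}\le\lambda\le1$ and $\varepsilon=\varepsilon(\lambda)$. For every fixed unit vector $w$,
$$\mathbb E\|Ww\|^2+\mathbb E\|\zeta\|^2\le C\varepsilon^2,\qquad \mathbb E\langle w,\zeta\rangle^2\le\frac Cn,\qquad \mathbb E\langle w,\zeta'\rangle^2\le\frac Cm.$$
The event $\Omega=\{\|W\|\le\varepsilon\log n\}$ fails with probability at most $Cn\exp(-c\log^2n)$. On $\Omega$, the operator $U=\hat T_\lambda^{-1/2}T_\lambda^{1/2}$ has norm at most $\sqrt2$.

*Proof.* The first bounds are variance estimates for sample means. They use $\beta\le R$, $\|\phi_x\|^2\le R^2n\varepsilon^2$ and $\int\phi_x\otimes\phi_x\,dp=TT_\lambda^{-1}\preceq I$.

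For the second claim we use Theorem 7.7.1 of Tropp (2015), which passes to our setting by finite-rank compression. If $Y_i$ are independent, centered and self-adjoint, with $\|Y_i\|\le L$ and $\sum\mathbb EY_i^2\preceq V$, then for $\tau\ge\|V\|^{1/2}+L/3$,
$$\mathbb P\Big(\Big\|\sum Y_i\Big\|>\tau\Big)\le 8\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{\tau^2/2}{\|V\|+L\tau/3}\Big).$$
Take $Y_i=(\phi_{x_i}\otimes\phi_{x_i}-TT_\lambda^{-1})/n$, $L=R^2\varepsilon^2$ and $V=L(TT_\lambda^{-1}+w\otimes w)$. Then $L\le\|V\|\le2L$ and $\operatorname{tr}V\le CnL$. Since $\varepsilon\le\rho_*(n)$, we have $\tau=\varepsilon\log n\le1/2$, and the probability bound follows. Finally, $U^*U=(I+W)^{-1}$. ∎

## 3 General regularization scheme and smoothness of filters

### 3.1 Schemes and filters

A *scheme* is a family of Borel functions $g_\lambda$ on $[0,\infty)$, $0<\lambda\le1$, such that for some $\gamma\ge1$ and $s>0$,
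$$(t+\lambda)|g_\lambda(t)|\le\gamma,\qquad t^s|r_\lambda(t)|\le\gamma\lambda^s,\qquad\text{where } r_\lambda(t)=1-tg_\lambda(t).\tag{4}$$
We then say that its qualification is at least $s$. Values at $t>R^2$ do not affect the estimator, and up to constants (4) is the definition used by Nguyen et al. (2023). The estimator, and its error under the best a priori parameter choice, are
$$\beta^\lambda_{\mathbf X}=g_\lambda(\hat T)\hat\mu,\qquad \mathcal E^*_{m,n}=\inf_{0<\lambda\le1}\mathcal E_{m,n}(\beta^\lambda_{\mathbf X}).$$

**Definition 3.** A *filter* is a right-continuous function $G$ on $[0,\infty)$ of the form
$$G(\tau)=b+b^2F(b),\qquad b=(1+\tau)^{-1},$$
where $F$ is bounded on $[0,1]$ and Lipschitz near both endpoints. It generates the scheme $g_\lambda(t)=\lambda^{-1}G(t/\lambda)$. Every filter is of *class* $0$. A filter is of class $h\in(0,1)$ if $F$ is Hölder continuous with exponent $h$, and of class $1$ if $F\in C^2[0,1]$.

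For $0<h<1$, class $h$ simply means that $G$ is Hölder continuous with exponent $h$ on compact subsets of $(0,\infty)$. A filter *has a jump* if at some point it has a left limit different from its value. The standard examples are as follows.

- The $k$ times iterated Lavrentiev regularization has $G=b+\dots+b^k$. It is of class $1$ and has qualification $k$. The case $k=1$ is KuLSIF.
- The Riesz means of order $h\in(0,1)$ are given by $1-\tau G(\tau)=(1-\tau)_+^h$. They are of class $h$ and have infinite qualification.
- Spectral cut-off, $G(\tau)=\tau^{-1}1_{\{\tau\ge1\}}$, has a jump and infinite qualification.

### 3.2 Functions of a randomly perturbed operator

Aleksandrov and Peller (2010) proved that Hölder functions are operator Hölder. We need a mean-square version for a fixed vector, and we follow their idea of a dyadic decomposition.

**Lemma 4.** Let $B$ be a fixed and $\hat B$ a random self-adjoint operator, both with spectrum in $[0,1]$. Suppose that $\mathbb E\|(\hat B-B)w\|^2\le\varepsilon^2\|w\|^2$ for all $w$. Then, for a filter of class $h$,
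$$\big(\mathbb E\|(F(\hat B)-F(B))w\|^2\big)^{1/2}\le C\varepsilon^h\|w\|.$$
For a continuous filter, the left side is $o(1)\|w\|$ as $\varepsilon\to0$, uniformly in $B$ and $\hat B$.

*Proof.* The hypothesis extends to the complexified space. Fix a unit vector $w$, and write $[f]$ for the left side with $f$ in place of $F$. Clearly $[f]\le2\|f\|_\infty$, which settles $h=0$.

For bounded $f$ on $\mathbb R$, consider the Poisson integral
$$\mathsf P_yf(t)=\frac1{2\pi i}\int f(x)\Big(\frac1{t-x-iy}-\frac1{t-x+iy}\Big)dx.$$
For every self-adjoint $A$ we have $\int\|(A-x\pm iy)^{-1}v\|^2dx=\pi\|v\|^2/y$. Use the resolvent identity, pair with a unit vector, and apply the Cauchy–Schwarz inequality in $x$. This gives
$$\|(\mathsf P_yf(\hat B)-\mathsf P_yf(B))w\|\le\frac{\|f\|_\infty}{2\sqrt{\pi y}}\sum_\pm\Big(\int\|(\hat B-B)(B-x\pm iy)^{-1}w\|^2dx\Big)^{1/2}.$$
The vectors $(B-x\pm iy)^{-1}w$ are not random, so $[\mathsf P_yf]\le\varepsilon\|f\|_\infty/y$.

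Extend $F$ by constants outside $[0,1]$. If $0<h<1$, then $\|F-\mathsf P_yF\|_\infty\le Cy^h$. With $y_k=2^k\varepsilon$, the semigroup property gives
$$F=(F-\mathsf P_{y_0}F)+\sum_{k=0}^{L-1}\mathsf P_{y_k}(F-\mathsf P_{y_k}F)+\mathsf P_{y_L}F.$$
Letting $L\to\infty$, we obtain $[F]\le C\varepsilon^h+C\varepsilon\sum_ky_k^{h-1}\le C\varepsilon^h$.

For continuous $F$, use $[F]\le2\|F-\mathsf P_yF\|_\infty+\varepsilon\|F\|_\infty/y$ with $y=\sqrt\varepsilon$.

For $h=1$, extend $F$ to a compactly supported $C^2$ function. Its Fourier transform satisfies $\int|\xi||\hat F(\xi)|\,d\xi<\infty$. The formula
$$\mathrm e^{i\xi\hat B}-\mathrm e^{i\xi B}=i\int_0^\xi \mathrm e^{i(\xi-z)\hat B}(\hat B-B)\mathrm e^{izB}dz$$
gives $[\mathrm e^{i\xi\cdot}]\le|\xi|\varepsilon$, and Fourier inversion completes the proof. ∎

## 4 Upper bounds for the pointwise evaluation

In this section $n^{-1/(2\eta+1)}\le\lambda\le1$ and $\varepsilon=\varepsilon(\lambda)$. As in Nguyen et al. (2023), we split the error at $\bar\beta^\lambda=g_\lambda(\hat T)\hat T\beta$.

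**Proposition 5 (Approximation error).** If the qualification is at least $\eta+\varsigma$, then
$$\mathbb E\,1_\Omega|\beta(x)-\bar\beta^\lambda(x)|\le C\lambda^{\eta+\varsigma}.$$

*Proof.* The difference equals $\langle v_x,T^\varsigma r_\lambda(\hat T)T^\eta\nu\rangle$. On $\Omega$, the Cordes inequality gives $\|\hat T_\lambda^{-\theta}T^\theta\|\le\sqrt2$ for $0\le\theta\le1/2$. By (4), $(t+\lambda)^\theta|r_\lambda(t)|\le C\lambda^\theta$ for $0\le\theta\le\eta+\varsigma$. These two facts prove the claim for $\eta\le1/2$.

For $\eta>1/2$, replacing $T^\eta$ by $\hat T^\eta$ gives the bound $C\lambda^{\eta+\varsigma}+C\lambda^\varsigma\|T^\eta-\hat T^\eta\|$. By the operator inequalities of Section 2,
$$\mathbb E\|T^\eta-\hat T^\eta\|\le C\,\mathbb E\|T-\hat T\|_{HS}^{\min\{\eta,1\}}\le Cn^{-\min\{\eta,1\}/2}\le C\lambda^\eta,$$
where the last step uses $n^{-1/2}\le\lambda^{\eta+1/2}$. ∎

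**Proposition 6 (Noise propagation error).** For a filter of class $h$,
$$\mathbb E\,1_\Omega|\beta^\lambda_{\mathbf X}(x)-\bar\beta^\lambda(x)|\le C\sqrt{C_\lambda(x)}\,\big(N^{-1/2}+\varepsilon^{1+h}\big).$$
For a continuous filter, the same holds with $o(\varepsilon)$ in place of $\varepsilon^{1+h}$.

*Proof.* Put $\hat w=T_\lambda^{1/2}g_\lambda(\hat T)T_\lambda^{1/2}\phi_x$ and $w=T_\lambda g_\lambda(T)\phi_x$. The difference equals
$$\langle\hat w,\zeta'\rangle+\langle w,\zeta\rangle+\langle\hat w-w,\zeta\rangle.\tag{5}$$
On $\Omega$, both vectors have norm at most $2\gamma\|\phi_x\|$. Since $1_\Omega\hat w$ is independent of $\zeta'$ and $w$ is not random, Lemma 2 bounds the contribution of the first two terms by $C\|\phi_x\|N^{-1/2}$.

Let $B=\lambda T_\lambda^{-1}$ and $\hat B=\lambda\hat T_\lambda^{-1}$. Then $\hat B-B=-\hat B^{1/2}UWB^{1/2}$, and
$$\lambda\big(g_\lambda(\hat T)-g_\lambda(T)\big)=(I+\hat BF(\hat B))(\hat B-B)+(\hat B-B)F(B)B+\hat B(F(\hat B)-F(B))B.$$
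Consequently,
$$\hat w-w=U^*\Big[-(I+\hat BF(\hat B))UW-UWBF(B)+\hat B^{1/2}(F(\hat B)-F(B))B^{1/2}\Big]\phi_x.$$
In the first two terms $W$ acts on a fixed vector, so Lemma 2 applies. For the third, redefine $\hat B=B$ outside $\Omega$. The hypothesis of Lemma 4 then holds with $C\varepsilon$. Hence
$$(\mathbb E\,1_\Omega\|\hat w-w\|^2)^{1/2}\le C\varepsilon^h\|\phi_x\|,$$
with $o(1)$ in place of $\varepsilon^h$ for a continuous filter. The Cauchy–Schwarz inequality and $\mathbb E\|\zeta\|^2\le C\varepsilon^2$ now bound the last term of (5). ∎

**Theorem 7.** Let Assumption 1 hold, and consider a filter of class $h\in[0,1]$ with qualification at least $\eta+\varsigma$. For $n^{-1/(2\eta+1)}\le\lambda\le1$ and every $x$,
$$\mathbb E|\beta(x)-\beta^\lambda_{\mathbf X}(x)|\le C\Big(\lambda^{\eta+\varsigma}+\sqrt{C_\lambda(x)}\,\big(N^{-1/2}+\varepsilon(\lambda)^{1+h}\big)\Big).$$
In particular,
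$$\mathcal E^*_{m,n}\le C\big(\rho_*(N)+\rho_h(n)\big).$$
If the filter is continuous and $m\ge n$, then $\mathcal E^*_{m,n}=o(\rho_0(n))$.

*Proof.* Outside $\Omega$ the error is at most $C/\lambda$, so this event contributes at most $C\lambda^{\eta+\varsigma}$. The first bound follows from Propositions 5 and 6. For the second, take $\lambda=\max\{N^{-1/(2\eta+1)},\lambda_h\}$ and use (2). For the last claim, the choice $\lambda=\theta\lambda_0$ gives $\limsup\mathcal E^*_{m,n}/\rho_0(n)\le C\theta^{\eta+\varsigma}$ for every fixed $\theta>0$. ∎

**Remark 8.** For $h>0$, Theorem 7 improves (1) by a power of $N$. The dependence on $m$ improves even for $h=0$. However, (1) holds for all $x$ on a single event, whereas our improvement concerns each fixed $x$.

We will need to know that the term $\rho_h(n)$ can be avoided by leaving the general scheme. The next construction uses the idea of expanding an inverse Gram operator with independent observations, known from higher-order influence functions (Liu et al., 2017).

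**Proposition 9.** If $\eta+\varsigma\le1$, some estimator satisfies $\mathcal E_{m,n}(\hat\beta)\le C\rho_*(N)$.

*Proof.* Fix an integer $L>(2\eta+1)/(2\eta+2\varsigma)$. Form empirical operators $\hat T^{(0)},\dots,\hat T^{(L)}$ from disjoint subsamples of size $n'=\lfloor n/(L+1)\rfloor$. Let $\lambda=\min\{m,n'\}^{-1/(2\eta+1)}$, and let $W_l,\Omega_l$ be the corresponding objects of Lemma 2. Put $\beta_0=0$ and
$$\beta_l=\beta_{l-1}+(\lambda I+\hat T^{(0)})^{-1}\big(\hat\mu-(\lambda I+\hat T^{(l)})\beta_{l-1}\big),\qquad \hat\beta=\beta_L.$$
The function $\beta^\lambda=T_\lambda^{-1}T\beta$ satisfies $|\beta^\lambda(x)-\beta(x)|\le R^2\lambda^{\eta+\varsigma}$, and in particular it is uniformly bounded.

Set $H=(I+W_0)^{-1}$, $M_l=H(W_0-W_l)$ and $\zeta_l=T_\lambda^{-1/2}(T-\hat T^{(l)})\beta^\lambda$. Then $y_l=T_\lambda^{1/2}(\beta_l-\beta^\lambda)$ obeys $y_l=M_ly_{l-1}+H(\zeta'+\zeta_l)$. Therefore
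$$\hat\beta(x)-\beta^\lambda(x)=\langle\phi_x,M_L\cdots M_1y_0\rangle+\sum_{l=1}^L\langle HM_{l+1}^*\cdots M_L^*\phi_x,\ \zeta'+\zeta_l\rangle.$$
On $\bigcap_l\Omega_l$, the first term is at most $C(\rho_*(n)\log n)^L\|\phi_x\|\le Cn^{-1/2}\|\phi_x\|$.

In the $l$-th summand, multiply the left vector by the indicator of $\bigcap_{j\ne l}\Omega_j$. It is then bounded by $C\|\phi_x\|$ and independent of $\zeta'$ and $\zeta_l$. The variance estimates of Lemma 2 give a contribution of at most $C\|\phi_x\|N^{-1/2}\le C\rho_*(N)$.

The complement of $\bigcap_l\Omega_l$ is negligible, because $\|\hat\beta\|\le C\lambda^{-L}$. ∎

## 5 Lower bounds for the pointwise evaluation

### 5.1 Finite models

We use kernels $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$, where the finitely many vectors $\Phi(x)$ span a Euclidean space $E$. Then $\mathcal H_K=E$ and $K_x=\Phi(x)$. There will always be a unit vector $e_0$ with $\langle\Phi(x),e_0\rangle=1$ for all $x$, so that $\mathbf 1=e_0$.

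Points of zero mass may be used in lower bounds, provided that $T$ is invertible, $\beta>0$, and the inequalities in Assumption 1 are strict. Indeed, mix $p$ with a small multiple of the uniform measure and renormalize $\beta$. This gives members of $\mathcal P$ with the same kernel, and the mean errors converge as the multiple tends to zero.

We begin with two standard bounds. The order $\rho_*$ in the first is familiar from the estimation of linear functionals with a known operator (Mathé and Pereverzev, 2002).

**Lemma 10.** Every estimator satisfies $\mathcal E_{m,n}(\hat\beta)\ge c\rho_*(N)$. Every scheme satisfies $\mathcal E_{m,n}(\beta^\lambda_{\mathbf X})\ge c\lambda^{\eta+\varsigma}$.

*Proof.* For $t\le1/2$, take four points with $\Phi(y_\pm)=(1,\pm\sqrt t)$ and $\Phi(x_\pm)=(1,\pm t^\varsigma)$. Let $\mu_\alpha$ give mass $(1\pm\alpha)/2$ to $y_\pm$. Put $\alpha=\theta t^{\eta+1/2}$ with $\theta=2^{-2-\eta}$.

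For $(p,q)=(\mu_0,\mu_{\pm\alpha})$ we have $T=\operatorname{diag}(1,t)$, $\beta=(1,\pm\theta t^\eta)$ and $\nu=(1,\pm\theta)$.

For $(p,q)=(\mu_{\pm\alpha},\mu_0)$ we have $T\succeq\frac12\operatorname{diag}(1,t)$ and $\beta=T^{-1}e_0=(1,\mp\theta t^\eta)/(1-\alpha^2)$. One eigenvalue of $T$ is at least $1$, and the other lies in $[t/2,t]$. The component of $e_0$ along the latter eigenvector is at most $2\|Te_0-e_0\|=2\theta t^{\eta+1}$. Hence $\|\nu\|=\|T^{-1-\eta}e_0\|\le2$.

In both cases $\|v_x\|\le2$ by operator monotonicity, so all four models are admissible.

Take $t=\frac12N^{-1/(2\eta+1)}$. Use the first pair if $m\le n$, and the second otherwise. The Kullback–Leibler divergence between the two laws of the data is at most $3N\alpha^2\le3/16$, while the values $\beta(x_+)$ differ by at least $2\theta t^{\eta+\varsigma}$. Pinsker's inequality and the two-point method (Tsybakov, 2009, Chapter 2) give the first claim.

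For the second claim, use the first pair with $t=\lambda/(2\gamma)$, and let $e_1=(0,1)$. The alternating sum of the four biases, over both models and both points $x_\pm$, is
$$4\theta t^{\eta+\varsigma}\big(t\,\mathbb E\langle e_1,g_\lambda(\hat T)e_1\rangle-1\big).$$
By (4), its modulus is at least $2\theta t^{\eta+\varsigma}$. ∎

### 5.2 The bias produced by a cluster of eigenvalues

Call a finite model $(\Phi,p_0)$ in a space $E_0$ a *base* if $\int\Phi\,dp_0=e_0$ and its operator $T_0$ is invertible. The *trivial base* is the single point $\Phi=e_0$. Other bases are needed only in Theorem 17.

Given a base, a mass $\vartheta\in(0,1/2]$, an integer $d$ and $t>0$, we *attach a cluster* as follows. Adjoin orthonormal vectors $e_1,\dots,e_d$ orthogonal to $E_0$. Add $2d$ points $(j,z)$, with $1\le j\le d$ and $z\in\{2,-\frac12\}$, and set
$$\Phi(j,z)=e_0+z\sqrt{td/\vartheta}\;e_j,\qquad p(j,2)=\frac{\vartheta}{5d},\qquad p(j,-\tfrac12)=\frac{4\vartheta}{5d}.$$
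Multiply the old masses by $1-\vartheta$. Given $j$, the variable $z$ has mean $0$, variance $1$ and third moment $3/2$. The result is therefore again a base, with
$$T=A\oplus tI,\qquad A=(1-\vartheta)T_0+\vartheta\,e_0\otimes e_0.$$
Put $v=d^{-1/2}\sum_{j=1}^de_j$.

**Lemma 11.** Fix the base, $\vartheta$ and a constant $\gamma'$. Let $t$ be sufficiently small, $1\le d\le\min\{1/t,\ n/\log^2n\}$, and $\varepsilon=\sqrt{d/n}$. If the base is not trivial, assume also $t\ge n^{-2}$.

Let $f$ be a Borel function with $(\tau+t)|f(\tau)|\le\gamma'$ for $\tau\ge0$. Suppose that on $J=[t/2,2t]$ it is $C^2$, with $t^2|f'|+t^3|f''|\le L$, where $L\ge1$. Then
$$\Big|\sqrt t\;\mathbb E\langle v,f(\hat T)e_0\rangle+\frac{3}{2\sqrt\vartheta}\,\varepsilon^2t^2f'(t)\Big|\le C\varepsilon\big(L\varepsilon^2+t+n^{-1/2}\big).$$

*Proof.* Let $Z_{ij}=z\sqrt{d/\vartheta}$ if $x_i=(j,z)$, and $Z_{ij}=0$ otherwise. Then
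$$\hat T=\begin{pmatrix}\hat A&e_0u^\top\\ ue_0^\top&\Lambda\end{pmatrix},\qquad u_j=\frac{\sqrt t}n\sum_iZ_{ij},\qquad \Lambda=\operatorname{diag}(\Lambda_j),\quad\Lambda_j=\frac tn\sum_iZ_{ij}^2.$$
We have $\mathbb EZ_{ij}=0$, $\mathbb EZ_{ij}^2=1$, $\mathbb EZ_{ij}^3=\frac32\sqrt{d/\vartheta}$ and $|Z_{ij}|\le C\sqrt d$. Expanding moments of independent sums gives
$$\mathbb E\,u_j(\Lambda_j-t)=\frac{3t^{3/2}\sqrt d}{2n\sqrt\vartheta},\qquad \mathbb Eu_j^4\le\frac{Ct^2}{n^2},\qquad \mathbb E(\Lambda_j-t)^4\le Ct^4\varepsilon^4.\tag{6}$$
In particular, $\mathbb E\|u\|^4\le Ct^2\varepsilon^4$. Also $\mathbb E\|\hat Te_0-e_0\|^2\le\operatorname{tr}T/n\le C/n$.

Let $\tilde f$ be the extension of $f|_J$ by constants, and let $\Pi$ be the projection onto $E_0^\perp$. We will compare $\Pi f(\hat T)e_0$ with $-\tilde f(\Lambda)u$.

*Step 1: location of the spectrum.* Let $\kappa\le1/2$ be half the smallest eigenvalue of $A$, and assume $t\le\kappa/4$. Consider the event
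$$\mathcal A=\big\{\hat A\succeq\kappa I,\quad \max_j|\Lambda_j-t|\le t/4,\quad \|u\|^2\le\kappa t/8\big\}.$$
By the inequalities of Hoeffding, Bernstein and Markov, respectively, its three conditions fail with probabilities at most $C\mathrm e^{-cn}$, $2d\,\mathrm e^{-c/\varepsilon^2}$ and $C\varepsilon^4$. Since $1/n\le\varepsilon^2\le1/\log^2n$, we get $\mathbb P(\mathcal A^c)\le C\varepsilon^4$.

On $\mathcal A$, for $y_0\in E_0$ and $y_1\perp E_0$,
$$\langle\hat T(y_0+y_1),y_0+y_1\rangle\ge\frac\kappa2\|y_0\|^2+\Big(\frac{3t}4-\frac{2\|u\|^2}\kappa\Big)\|y_1\|^2\ge\frac t2\|y_0+y_1\|^2.$$
By the min-max principle, $d$ eigenvalues of $\hat T$ thus lie in $J$, and all others are at least $\kappa$.

*Step 2: spectral projections.* Let $P$ be the spectral projection of $\hat T$ for $[0,\kappa/2]$, and put $Q=I-P$ and $\Pi_0=I-\Pi$. The block form gives
$$\Pi_0\hat T=\hat A\Pi_0+e_0u^\top,\qquad \Pi\hat T=\Lambda\Pi+ue_0^\top.\tag{7}$$
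Multiply the first identity on the right by $P$. Whenever $\hat A\succeq\kappa I$, we obtain $\kappa\|\Pi_0P\|\le\frac\kappa2\|\Pi_0P\|+\|u\|$, and so
$$\|Pe_0\|\le2\|u\|/\kappa.\tag{8}$$
On $\mathcal A$, the second identity gives
$$\Pi Q=\Lambda\Pi Q\hat T^{-1}+ue_0^\top Q\hat T^{-1},\tag{9}$$
whence $\|\Pi Q\|\le2\|u\|/\kappa$. Now apply (9) to $e_0$. Since $\Pi Pe_0=-\Pi Qe_0$ and $|\tau^{-1}1_{\{\tau\ge\kappa\}}-1|\le|\tau-1|/\kappa$, it follows that
$$\|\Pi Pe_0+u\|\le C\|u\|\big(t+\|\hat Te_0-e_0\|\big).\tag{10}$$

*Step 3: comparison on $\mathcal A$.* For $Y=\Pi P$, identity (7) gives $Y\hat T-\Lambda Y=u(Pe_0)^\top$. Use (3), and apply the operator $Y\tilde f(\hat T)-\tilde f(\Lambda)Y$ to $Pe_0$. By (8),
$$\|\Pi Pf(\hat T)e_0-\tilde f(\Lambda)\Pi Pe_0\|\le CLt^{-2}\|u\|^3.$$
Moreover, $\|\Pi Qf(\hat T)e_0\|\le C\|u\|$ and $|\tilde f|\le\gamma'/t$. Together with (10), this yields
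$$\|\Pi f(\hat T)e_0+\tilde f(\Lambda)u\|\le C\|u\|\big(Lt^{-2}\|u\|^2+1+t^{-1}\|\hat Te_0-e_0\|\big).\tag{11}$$
After multiplication by $\sqrt t$, the right side has expectation at most $C\varepsilon(L\varepsilon^2+t+n^{-1/2})$.

*Step 4: the complement of $\mathcal A$.* If $\hat A\succeq\kappa I$, then (8) bounds the left side of (11) by $C(1+\|u\|/t)$. By the Cauchy–Schwarz inequality,
$$\sqrt t\;\mathbb E\,1_{\mathcal A^c}(1+\|u\|/t)\le C\varepsilon^3.$$
For the trivial base, $\hat A=1$ always. For any other base, the event $\hat A\not\succeq\kappa I$ contributes at most $Ct^{-1/2}\mathrm e^{-cn}\le C\varepsilon^3$.

*Step 5: the main term.* For all real $\tau$,
$$|\tilde f(\tau)-f(t)-f'(t)(\tau-t)|\le CLt^{-3}(\tau-t)^2.$$
By symmetry, $\mathbb Eu_1=0$ and (6),
$$\sqrt t\;\mathbb E\langle v,\tilde f(\Lambda)u\rangle=\sqrt{td}\;\mathbb E\,u_1\tilde f(\Lambda_1)=\frac3{2\sqrt\vartheta}\,\varepsilon^2t^2f'(t)+O(L\varepsilon^3).$$
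Combining this with Steps 3 and 4 proves the lemma. ∎

A scheme need not be differentiable, so Lemma 11 does not apply to it directly. We smooth the scheme by averaging over the kernels $\mathrm e^\sigma K$, $0\le\sigma\le1$. Such a rescaling does not increase $\|\nu\|$, and it multiplies $K(x,x)$ and $\|v_x\|^2$ by at most $\mathrm e$. For a base with $q=p$, the mean of the estimator with kernel $\mathrm e^\sigma K$ is
$$\mathbb E\beta^\lambda_{\mathbf X}(x)=\langle\Phi(x),\Theta(\sigma)\rangle,\qquad \Theta(\sigma)=\mathbb E\,\mathrm e^\sigma g_\lambda(\mathrm e^\sigma\hat T)e_0,\tag{12}$$
where $\hat T$ is still formed with $K$.

Let $\psi$ be the density of $\sum_{k\ge1}2^{-k}U_k$, where the $U_k$ are independent and uniform on $[0,1]$ (Fabius, 1966). It is infinitely differentiable, vanishes outside $[0,1]$, and has $\psi(1/2)=2$. Put
$$\Gamma(y)=1-r_\lambda(\lambda\mathrm e^y),\qquad \Gamma_\delta(y)=\int\Gamma(y+\delta z)\psi(z)\,dz.$$
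Then $|\Gamma|\le\gamma$. For a scheme generated by a filter, $\Gamma$ does not depend on $\lambda$.

We say that $g_\lambda$ has *slope $M\ge1$ at scale $\delta\le1$*, with constant $D$, if for some $|y_0|\le D$,
$$|\Gamma_\delta'(y_0)-\Gamma_\delta(y_0)|\ge\frac MD,\qquad |\Gamma_\delta'|+|\Gamma_\delta''|\le\frac{DM}\delta\quad\text{on }[y_0-1,y_0+1].\tag{13}$$

**Proposition 12.** Fix a base, $\vartheta$, $h\in[0,1]$ and $D\ge1$. Let $\lambda\le D\lambda_h$, and let $\lambda\ge1/n$ if the base is not trivial. Suppose that $g_\lambda$ has slope $M$ at a scale $\delta\ge\varepsilon_h$, with constant $D$. Then for every interval of length $\delta$ in $[0,1]$ there are a point $\sigma$ in it and a cluster, with $t\asymp\lambda$ and $d\le\vartheta t^{-a}$, such that
$$t^\varsigma|\langle v,\Theta(\sigma)\rangle|\ge cM\varepsilon_h^{1-h}\rho_h(n)-Cn^{-1/2}.\tag{14}$$
For the trivial base and $\vartheta=1/2$, the right side is also a lower bound for $\mathcal E_{m,n}(\beta^\lambda_{\mathbf X})$.

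*Proof.* Let the interval be $[\sigma_0,\sigma_0+\delta]$, and average over $\sigma=\sigma_0+\delta z$ with density $\psi(z)$. The average of $\Theta(\sigma)$ is $\mathbb Ef(\hat T)e_0$, where
$$f(\tau)=\tau^{-1}\Gamma_\delta\big(\sigma_0+\log(\tau/\lambda)\big).$$
Take $t=\lambda\mathrm e^{y_0-\sigma_0}$. By (4), $(\tau+t)|f(\tau)|\le C$. Furthermore,
$$\tau^2f'=\Gamma_\delta'-\Gamma_\delta,\qquad \tau^3f''=\Gamma_\delta''-3\Gamma_\delta'+2\Gamma_\delta.$$
Thus $t^2|f'(t)|\ge M/D$, and we may take $L=CM/\delta$ in Lemma 11.

Choose $d=\lfloor\theta\lambda_h^{-a}\rfloor$ with a small constant $\theta$. Then $d\le\vartheta t^{-a}$, the size conditions of Lemma 11 hold, and $\theta\varepsilon_h^2/2\le\varepsilon^2\le\theta\varepsilon_h^2$. We have
$$L\varepsilon^3\le C\sqrt\theta\,M\varepsilon^2,\qquad \varepsilon n^{-1/2}=\varepsilon^2/\sqrt d.$$
For small $\theta$ and large $n$, both terms are absorbed by the main term. Hence
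$$t^\varsigma|\mathbb E\langle v,f(\hat T)e_0\rangle|\ge t^{-a/2}(cM\varepsilon^2-Ct\varepsilon)\ge cM\lambda_h^{-a/2}\varepsilon_h^2-Cn^{-1/2},$$
where we used $t^{1-a/2}\varepsilon\le t^{1-a}n^{-1/2}$. By (2), some $\sigma$ satisfies (14).

For the last claim, take $q=p$ and add two points of zero mass with $\Phi(x_\pm)=e_0\pm t^\varsigma v$. We have $T=1\oplus tI$ and $\beta=e_0$. Since $d\le\vartheta t^{-a}$, every point satisfies $\|\Phi\|^2\le\|T^{-\varsigma}\Phi\|^2\le5$. The model with kernel $\mathrm e^\sigma K$ is therefore admissible. By (12), the means of the estimator at $x_\pm$ differ by $2t^\varsigma\langle v,\Theta(\sigma)\rangle$, whereas $\beta(x_\pm)=1$. ∎

**Lemma 13.** The following hold with constants $D$ independent of $\lambda$.

1. Every scheme has slope $1$ at every fixed scale $\delta\in(0,1]$.
2. A filter with a jump has slope $\delta^{-1}$ at all small scales $\delta$, with $D$ independent of $\delta$.
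3. The Riesz means of order $h$ have slope $\delta^{h-1}$ at all small scales $\delta$, with $D$ independent of $\delta$.

*Proof.* For $k=1,2$ we always have $|\Gamma_\delta^{(k)}|\le C\delta^{-k}$, and for Riesz means $|\Gamma_\delta^{(k)}|\le C\delta^{h-k}$. This gives the upper bounds in (13). We turn to the lower bounds.

1. By (4), $\Gamma_\delta(y_1)\ge1/2$ at $y_1=s^{-1}\log(2\gamma)$. Between $y_1$ and $y_1+\log(4\gamma)$, the function $\mathrm e^{-y}\Gamma_\delta(y)$ therefore drops by at least $\mathrm e^{-y_1}/4$. Its derivative is $\mathrm e^{-y}(\Gamma_\delta'-\Gamma_\delta)$, so the mean value theorem supplies $y_0$.

2. If $\Gamma$ jumps at $y_*$, then as $\delta\to0$,
$$\delta\,\Gamma_\delta'(y_*-\delta/2)=-\int\Gamma\big(y_*+\delta(z-\tfrac12)\big)\psi'(z)\,dz\to2\big(\Gamma(y_*+)-\Gamma(y_*-)\big)\ne0.$$

3. On $(-\delta,0)$ we have $\Gamma'(y)=h\mathrm e^y(1-\mathrm e^y)^{h-1}\ge c\delta^{h-1}$. Take $y_0=-\delta$. ∎

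### 5.3 Exact orders and a converse theorem

**Theorem 14.** Every scheme (4) satisfies
$$\mathcal E^*_{m,n}\ge c\big(\rho_*(N)+\rho_1(n)\big).$$
For a filter with qualification at least $\eta+\varsigma$,
$$\mathcal E^*_{m,n}\asymp\rho_*(N)+\begin{cases}\rho_0(n)&\text{if the filter has a jump,}\\ \rho_h(n)&\text{for the Riesz means of order }h\in(0,1),\\ \rho_1(n)&\text{if the filter is of class }1.\end{cases}$$

*Proof.* The upper bounds are in Theorem 7, and the lower bound $c\rho_*(N)$ is in Lemma 10. It remains to prove the lower bound $c\rho_h(n)$ for the relevant $h$. We may assume $h\le h_*$, since otherwise $\rho_h(n)\le\rho_*(N)$. Then $n^{-1/2}=o(\rho_h(n))$.

If $\lambda>\lambda_h$, use the second part of Lemma 10. If $\lambda\le\lambda_h$, use Proposition 12 and Lemma 13, with $\delta=1$ for $h=1$ and $\delta=\varepsilon_h$ otherwise. In each case $M\varepsilon_h^{1-h}=1$. ∎

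The next theorem shows that the smoothness assumed in Theorem 7 is necessary for each individual filter.

**Theorem 15.** Consider a filter with qualification at least $\eta+\varsigma$. Let $0<h<1$, $h\le h_*$ and $m=m(n)\ge n$. Then
$$\mathcal E^*_{m,n}=O(\rho_h(n))\quad\Longleftrightarrow\quad\text{the filter is of class }h.$$

*Proof.* Sufficiency follows from Theorem 7. Suppose now that $\mathcal E_{m,n}(\beta_{\mathbf X}^{\lambda(n)})\le C\rho_h(n)$ for all large $n$. By Lemma 10, $\lambda(n)\le C\lambda_h$.

Put $M_k=\|\Gamma_{2^{-k}}'\|_\infty$, so that $M_k\le C2^k$. The definition of $\psi$ gives
$$\Gamma_\delta(y)=\int_0^1\Gamma_{\delta/2}(y+\delta z/2)\,dz.$$
Hence, for $\delta=2^{-k}$,
$$\|\Gamma_\delta''\|_\infty\le4M_{k+1}/\delta,\qquad \|\Gamma_\delta-\Gamma_{\delta/2}\|_\infty\le\delta M_{k+1}.\tag{15}$$
We claim that
$$M_k\le C2^{k(1-h)}.\tag{16}$$

First let $k$ be large and satisfy $M_{k+1}\le4M_k$. We have $\Gamma(y)=(1-b)(1+bF(b))$ with $b=(1+\mathrm e^y)^{-1}$. So $\Gamma$ is Lipschitz outside a compact interval, and $\Gamma_\delta'$ is bounded outside a larger one, uniformly in $\delta$.

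We may assume that $M_k$ exceeds a large constant, since otherwise (16) is immediate. A point $y_0$ with $|\Gamma_\delta'(y_0)|>M_k/2$ then lies in that larger interval. By (15), the filter has slope $M_k$ at scale $\delta$, with a constant independent of $k$.

Let $n$ be the least integer with $\varepsilon_h\le\delta$. Then $\varepsilon_h\ge\delta/2$, and Proposition 12 gives
$$cM_k\delta^{1-h}\rho_h(n)\le C\rho_h(n)+Cn^{-1/2}\le C\rho_h(n).$$
This is (16).

If instead $M_{k+1}>4M_k$, there is a first $l>k$ with $M_{l+1}\le4M_l$, because $M_l\le C2^l$. Then
$$M_k\le4^{k-l}M_l\le C4^{k-l}2^{l(1-h)}\le C2^{k(1-h)}.$$
Thus (16) holds for all $k$.

We conclude as in Bernstein's inverse theorem of approximation theory. Right-continuity gives $\Gamma_\delta\to\Gamma$ pointwise. By (15) and (16), $\|\Gamma-\Gamma_{2^{-k}}\|_\infty\le C2^{-kh}$. If $2^{-k-1}<|y-y'|\le2^{-k}$, it follows that
$$|\Gamma(y)-\Gamma(y')|\le C2^{-kh}+M_k|y-y'|\le C|y-y'|^h.$$
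So $G$ is Hölder continuous with exponent $h$ on compact subsets of $(0,\infty)$. ∎

**Corollary 16.** Let $m\ge n$. The best order of $\mathcal E_{m,n}$ among all estimators is $\rho_*(n)$.

1. If $\eta+2\varsigma>1/2$, a filter with qualification at least $\eta+\varsigma$ attains this order if and only if it is of class $h_*$.
2. If $\eta+2\varsigma<1/2$, no scheme (4) attains it. The best order among all schemes is
$$\rho_1(n)=n^{-(\eta+\varsigma)/(\eta+3/2-2\varsigma)},$$
and KuLSIF attains this order.

*Proof.* The two cases are $h_*<1$ and $h_*>1$. The lower bound $\rho_*$ is in Lemma 10. If $h_*\le1$, it is attained by Lavrentiev regularization with at least $\eta+\varsigma$ iterations, by Theorem 7. If $h_*>1$, then $\eta+\varsigma<1/2$ and Proposition 9 applies. Part 1 is Theorem 15 with $h=h_*$, and part 2 follows from Theorem 14. ∎

### 5.4 A single example

The models above change with $n$, while the constant in (1) may depend on the kernel and the measures. We now show that this freedom does not allow a better exponent.

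**Theorem 17.** Consider a filter with a jump and $h=0$, or the Riesz means of order $h\le h_*$, or any filter and $h=1\le h_*$. Let $m=n$. Prescribe parameters $1/n\le\lambda(n)\le C\lambda_h$ and positive numbers $\ell_n\to0$. Then there are a triple $(K,p,p)\in\mathcal P$ on a compact subset of $\mathbb R$ and a point $x$ such that
$$\mathbb E|\beta_{\mathbf X}^{\lambda(n)}(x)-1|\ge\ell_n\rho_h(n)\quad\text{for infinitely many }n.$$

*Proof.* Start with the trivial base, $w_0=0$ and $S_0=[0,1]$. At step $k\ge1$, choose a mass $\vartheta_k\le2^{-k-2}$ that also satisfies
$$\vartheta_k\le c_0\,2^{-k}n_j^{-2}\ell_{n_j}\rho_h(n_j)\quad\text{for all }j<k,\tag{17}$$
where $c_0$ is a small constant.

Add the points $\Phi=e_0\pm w_{k-1}$, with mass $\vartheta_k/2$ each, and multiply the old masses by $1-\vartheta_k$. This is again a base. Apply Proposition 12 and Lemma 13 to it, with $\vartheta=\vartheta_k$ and an interval inside the interior of $S_{k-1}$.

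The constants depend on $k$, but $\ell_n\to0$. So for a sufficiently large $n=n_k$ we obtain a cluster $(t_k,d_k,v_k)$ with $t_k\le2^{-k}$, and an interior point $\sigma$ of $S_{k-1}$, such that
$$2^{-k}t_k^\varsigma|\langle v_k,\Theta(\sigma)\rangle|>2\ell_n\rho_h(n).$$
Let $p_k$ be the resulting measure and $E_k$ the resulting space. For one choice of sign in $w_k=w_{k-1}\pm2^{-k}t_k^\varsigma v_k$,
$$|\langle e_0+w_k,\Theta(\sigma)\rangle-1|>2\ell_n\rho_h(n).\tag{18}$$
The model is finite, so $\Theta$ is a finite combination of functions $\sigma\mapsto\mathrm e^\sigma g_\lambda(\mathrm e^\sigma\tau)$. It is therefore right-continuous, and (18) holds on a compact interval $S_k\subset S_{k-1}$ of positive length.

Now choose $\sigma\in\bigcap_kS_k$, and put $w=\lim w_k$ and $p=\lim p_k$. Let $\mathbf X\subset\ell^2$ consist of all the feature vectors used above, together with $e_0\pm w$. This set is countable and compact, with accumulation points $e_0$ and $e_0\pm w$, so it is homeomorphic to a compact subset of $\mathbb R$. The kernel $K=\mathrm e^\sigma\langle\cdot,\cdot\rangle$ is continuous, and $p$ has full support.

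Before rescaling, $Te_0=e_0$ and $T\succeq\frac12\Delta$, where $\Delta=1\oplus t_1I\oplus t_2I\oplus\cdots$. This uses $\prod_k(1-\vartheta_k)^2\ge1/2$. Every point has $\|\Phi\|^2\le\|\Delta^{-\varsigma}\Phi\|^2\le5$, so operator monotonicity gives $\|T^{-\varsigma}\Phi\|^2\le10$. Since $10\mathrm e<R^2$, the triple $(K,p,p)$ belongs to $\mathcal P$.

Finally, take $x=e_0+w$ and $n=n_k$. If the sample is drawn from $p_k$, then $g_\lambda(\mathrm e^\sigma\hat T)e_0\in E_k$, while $w-w_k\perp E_k$. Thus (18) also holds with $w$ in place of $w_k$. The integrand in (12) is bounded by $C/\lambda\le Cn_k$. Replacing $p_k$ by $p$ therefore changes its expectation by at most $Cn_k^2\sum_{l>k}\vartheta_l$. By (17), this is at most $\ell_n\rho_h(n)$, and the claim follows. ∎

**Remark 18.** For $m=n$, the parameter proposed by Nguyen et al. (2023) is of order $\lambda_0$. Their bound has the form $C\rho_0(n)\log^2(2/\delta)$ at confidence level $1-\delta$, and it integrates to a bound on the mean error. Theorem 17 shows that for spectral cut-off with this parameter its exponent cannot be increased, even at a single point and for $\beta\equiv1$.

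## 6 Illustrations

The table gives the exact orders for $m=n$ in one case on each side of the line $\eta+2\varsigma=1/2$.

| Method | Qualification | $\eta=\frac12,\ \varsigma=\frac14$ | $\eta=\varsigma=\frac18$ |
|---|---|---|---|
| Spectral cut-off, matching (1) | $\infty$ | $n^{-3/10}$ | $n^{-1/8}$ |
| Riesz means of order $1/4$ | $\infty$ | $n^{-5/14}$ | $n^{-1/7}$ |
| KuLSIF | $1$ | $n^{-3/8}$ | $n^{-2/11}$ |
| Best scheme (4) | any | $n^{-3/8}$ | $n^{-2/11}$ |
| Best estimator | – | $n^{-3/8}$ | $n^{-1/5}$ |

In both cases KuLSIF is more accurate, by a power of $n$, than two schemes of infinite qualification. In the first case $h_*=1/3$, so Riesz means become optimal exactly at order $1/3$. In the second case $h_*=3/2$, and no filter is smooth enough.

Our lower bounds concern a priori parameter choices and constructed kernels. They do not exclude better behavior for a particular kernel, or for a threshold chosen from the sample. At the endpoint $h=1$ our upper bound assumes a $C^2$ filter, and we do not decide whether Lipschitz continuity is enough.
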